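# Group Privacy Along Reversible Walks Is Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-differential privacy framework has two operations on trade-off functions. One accounts for $k$ analyses of one individual, and the other for one analysis of $k$ individuals. Both are tight, but they degrade $\varepsilon$-differential privacy at different rates, $\varepsilon\sqrt k$ and $\varepsilon k$. We ask which rate applies to a *typical* group when the records may be arbitrarily correlated.

Let a dataset undergo $k$ single-record changes according to any stationary reversible Markov chain. We prove that an attacker who sees the whole trajectory and one $\varepsilon$-differentially private output can distinguish the two endpoints no better than $k$-fold composition allows. The bound is sharp for every $\varepsilon$, every $k$ and every type I error, and it needs no independence or mixing. Typical groups therefore satisfy Gaussian differential privacy in the limit, although the mechanism is run only once.

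We also determine all guarantees that obey this law: they are exactly $(\varepsilon,0)$- and $(0,\delta)$-differential privacy. The main tool is a sharp comparison of reversible chains with biased random walk. It implies that the displacement of a Lipschitz function of any stationary reversible chain is dominated by simple random walk in the convex order.

## 1 Introduction

People often enter datasets in groups, such as households or cohorts of patients. Differential privacy (DP) [DMNS06] is a promise about one record, and any promise to a group must be derived from it. The framework of Dong, Roth and Su [DRS19] makes such derivations exact. It compares two distributions through the trade-off function
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\},$$
and calls a mechanism $M$ *$f$-DP* if $T(M(x),M(y))\ge f$ for all neighboring datasets $x,y$. The choice
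$$f_{\varepsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^\varepsilon\alpha,\ e^{-\varepsilon}(1-\delta-\alpha)\}$$
gives $(\varepsilon,\delta)$-DP. The choice $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$ gives $\mu$-Gaussian differential privacy (GDP).

Running $k$ mechanisms turns $f$ into the tensor power $f^{\otimes k}$, the trade-off function of $k$ independent observations. Changing $k$ records turns $f$ into $1-(1-f)^{\circ k}$. For pure DP these operations have different scaling limits. The first tends to $G_\mu$ when $\varepsilon=\mu/\sqrt k$. The second requires $\varepsilon=\mu/k$ and tends to a Laplace trade-off function [DRS19, Theorem 3.6 and Proposition 2.15]. Awan and Dong [AD22] proved inequalities between the two operations.

The group bound is attained when all $k$ changes push a statistic in the same direction. How large a share of all groups can a mechanism expose in this way? If the changes preserve the distribution of the data, increases and decreases of a statistic balance on average. With correlated records, however, they might still come in long runs, and a mechanism can encode many statistics at once.

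For independent records, square-root behavior is well known. It appears in work on two-party privacy [MMP+10], max-information [DFH+15, RRST16], perfect generalization [CLN+16, BGH+23] and auditing [SNJ23]. For uniform independent bits, the exact bound below already follows from the optimal composition theorem [KOV17] and the observation in [MMP+10] that the posterior is a Santha–Vazirani source. These arguments rely on independence. For general distributions, the max-information bound of [DFH+15] is linear in the number of records.

A separate literature shows that reversible chains spread diffusively. It includes the Varopoulos–Carne bound on individual transition probabilities [Var85, Car85], Ball's notion of Markov type [Bal92], and forward–backward martingale decompositions [LZ88, NPSS06]. These results suggest reversibility as the right hypothesis. They give moment and tail estimates, whereas an exact trade-off function requires a sharp inequality at every likelihood-ratio threshold.

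### 1.1 Our Contributions

**An Exact Law for Typical Groups.** Along any stationary reversible walk, the optimal $k$-step guarantee implied by $\varepsilon$-DP is exactly $f_{\varepsilon,0}^{\otimes k}$ (Theorem 2.3). No correlation structure and no mechanism does worse than randomized response on independent bits.

**A Comparison Theorem for Reversible Chains.** The law follows from an inequality whose extremal case is biased random walk (Theorem 3.1). The unbiased case gives optimal bounds on all convex moments of Lipschitz displacements (Theorem 3.2). To our knowledge, both inequalities are new.

**A Complete Classification.** The law holds for a symmetric trade-off function $f$ if and only if $f=f_{\varepsilon,0}$ or $f=f_{0,\delta}$ (Theorem 4.1). For GDP the rate $\sqrt k$ survives, but the dependence on $\delta$ worsens from $\sqrt{\log(1/\delta)}$ to $\log(1/\delta)$ (Corollary 4.3).

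**Prescribed Groups.** If the records of any fixed group are imputed one at a time under any prior, the result is $\varepsilon\sqrt{\pi k/2}$-GDP indistinguishable from the original (Theorem 5.1).

## 2 Typical Groups and Their Trade-off Functions

Section 2.1 defines the testing problem, and Section 2.2 states its solution. We first fix some notation.

- **Hockey-stick divergence.** Let $H_\gamma(P,Q)=\int(dP-\gamma\,dQ)_+$. If $f=T(P,Q)$ is symmetric, meaning $f=T(Q,P)$, we write this as $H_\gamma(f)$. For symmetric $f,g$, we have $f\ge g$ if and only if $H_\gamma(f)\le H_\gamma(g)$ for all $\gamma\ge1$ [DRS19, Proposition 2.12].

- **Random walks.** Unless stated otherwise, $p=1/(1+e^\varepsilon)$ and $q=1-p$. Let $Z_k$ be a sum of $k$ independent signs, each equal to $+1$ with probability $q$. Let $Y_k$ be a sum of $k$ independent fair signs.

Randomized response with parameter $\varepsilon$ has trade-off function $f_{\varepsilon,0}$, so
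$$\Delta_k(\gamma):=H_\gamma(f_{\varepsilon,0}^{\otimes k})=\mathbb E\,(1-\gamma e^{-\varepsilon Z_k})_+ .$$
Since $\mathbb EZ_k\le k\varepsilon/2$, Hoeffding's inequality gives
$$\Delta_k(\gamma)\le e^{-\Lambda}\quad\text{whenever}\quad\log\gamma\ge k\varepsilon^2/2+\varepsilon\sqrt{2k\Lambda}.\tag{1}$$

### 2.1 Reversible Walks

**Definition 2.1.** A *reversible chain* is a Markov chain $S_0,S_1,\dots$ on a finite set $V$, with initial law $\rho>0$ and kernel $K$, such that $c(x,y)=\rho(x)K(x,y)$ is symmetric. In particular, it is stationary. Pairs with $c(x,y)>0$ are its *edges*. It is a *reversible walk* if $V$ consists of datasets and every edge joins equal or neighboring datasets.

Three examples indicate the scope.

1. Draw a dataset from any prior on a finite set. At each step, pick an individual at random and redraw that record from its conditional law given the others.
2. Draw a simple random sample from a fixed population. At each step, replace a random sampled unit by a random unsampled one.
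3. Start uniformly on $\{0,1\}^n$ and flip a uniformly random bit at each step. We call this the *cube walk*.

**Definition 2.2.** Given a reversible walk and a mechanism $M$, let
$$W_k(M)=T\big((S_0,\dots,S_k,M(S_0)),\ (S_0,\dots,S_k,M(S_k))\big).$$

The attacker knows both candidate datasets and every change between them. Any gain over the group bound is therefore not due to hidden data. Reversing the path shows that $W_k(M)$ is symmetric.

Let $u_\omega(x)$ be the density of $M(x)$ at the output $\omega$, with respect to $\lambda=\sum_{x\in V}M(x)$. Then
$$H_\gamma(W_k(M))=\mathbb E\,H_\gamma\big(M(S_0),M(S_k)\big)=\int\mathbb E\big(u_\omega(S_0)-\gamma u_\omega(S_k)\big)_+\,d\lambda(\omega),\tag{2}$$
where the expectations are over the path.

### 2.2 The Main Theorem

**Theorem 2.3.** *If $M$ is $\varepsilon$-DP, then for every reversible walk and every $k\ge1$,*
$$W_k(M)\ge f_{\varepsilon,0}^{\otimes k}.$$
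*For the cube walk and randomized response on each bit, $W_k(M)\le f_{\varepsilon,0}^{\otimes k}+k^2/(2n)$.*

The first assertion is proved in Section 3. For the second, the $k$ flipped coordinates are distinct except with probability at most $k^2/(2n)$. When they are distinct, the attacker faces exactly $k$ independent randomized responses and applies the optimal test. Otherwise the attacker accepts the null hypothesis.

**Corollary 2.4.**

*(a) Let $\varepsilon=\mu/\sqrt k$. The pointwise infimum of $W_k(M)$ over all $\varepsilon$-DP mechanisms and reversible walks converges uniformly to $G_\mu$ as $k\to\infty$.*

*(b) Let $M$ be $\varepsilon$-DP and $\beta,\delta\in(0,1)$. With probability at least $1-\beta$ over the walk, the two realized datasets $x=S_0$ and $y=S_k$ satisfy $T(M(x),M(y))\ge f_{\varepsilon',\delta}$, where*
$$\varepsilon'=k\varepsilon^2/2+\varepsilon\sqrt{2k\log(2/(\beta\delta))}.$$

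*Proof.* The infimum in (a) is $f_{\varepsilon,0}^{\otimes k}$, so [DRS19, Theorem 3.6] applies. For (b), Theorem 2.3, (1) and (2) bound the expected hockey-stick divergence at $e^{\varepsilon'}$ by $\beta\delta/2$ in each direction. Apply Markov's inequality to the sum. ∎

Neither stationarity nor reversibility can be dropped. Let $M$ add Laplace noise of scale $1/\varepsilon$ to the number of ones in $x\in\{0,1\}^n$, and consider two processes:

- the cube walk started at $0^n$, which is not stationary;
- deterministic motion, from a uniform start, around the cycle $0^n,10^{n-1},\dots,1^n,01^{n-1},\dots,0^{n-1}1$, which is stationary but not reversible.

In both cases the count changes by $\pm k$ with probability tending to one as $n\to\infty$. The limiting trade-off function is $T(\mathrm{Lap}(0,1),\mathrm{Lap}(k\varepsilon,1))$.

## 3 A Comparison Theorem for Reversible Chains

This section proves the following two statements, which do not mention privacy.

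**Theorem 3.1.** *Let $(S_t)$ be a reversible chain. Suppose $u:V\to[0,\infty)$ satisfies $u(x)\le e^\varepsilon u(y)$ on every edge. Then for all $\gamma\ge1$,*
$$\mathbb E\big(u(S_0)-\gamma u(S_k)\big)_+\le\Delta_k(\gamma)\,\mathbb E\,u(S_0).\tag{3}$$

Theorem 2.3 follows immediately. If $M$ is $\varepsilon$-DP, then $u_\omega$ satisfies the hypothesis for almost every $\omega$. Inserting (3) into (2) gives $H_\gamma(W_k(M))\le\Delta_k(\gamma)$, because $\int\mathbb E\,u_\omega(S_0)\,d\lambda=1$.

**Theorem 3.2.** *Let $(S_t)$ be a reversible chain. Suppose $|\ell(x)-\ell(y)|\le1$ on every edge. Then for every convex $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\psi\big(\ell(S_0)-\ell(S_k)\big)\le\mathbb E\,\psi(Y_k).$$

The cube walk with $\ell(x)=\sum_ix_i$ and $n\to\infty$ shows that this is optimal for each $\psi$. The case $\psi(x)=x^2$ is due to Ball [Bal92]. For $s>2$, [NPSS06, Theorem 4.5] bounds the $L_s$ norm of the displacement by $16\sqrt{sk}$, assuming only an $L_s$ bound on one step. A convex-order comparison for a different quantity, additive functionals under a spectral gap, appears in [LP04].

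The proofs have three steps. We round to integer heights, bound the probability of crossing a fixed range of heights, and then sum over ranges.

### 3.1 Reduction to Height Functions

A *height function* is a map $h:V\to\mathbb Z$ with $|h(x)-h(y)|=1$ on every edge. Theorem 3.1 is trivial for $\varepsilon=0$, so assume $\varepsilon>0$.

**Lemma 3.3.** *It suffices to prove Theorem 3.1 for $u=e^{\varepsilon h}$ and Theorem 3.2 for $\ell=h$, where $h$ is a height function.*

*Proof.* Adding a small constant to $u$ preserves its hypothesis, so by continuity we may assume $u>0$. For Theorem 3.1, put $\ell=\varepsilon^{-1}\log u$.

Adjoin to the chain a bit that starts uniformly and flips at every step. The enlarged chain on $V\times\{0,1\}$ is reversible. For $s\in[0,2)$, let $h_s(x,i)$ be the largest integer of parity $i$ not exceeding $\ell(x)+s$. Across an edge, the change in $h_s$ is odd and lies in $(-3,3)$. Hence $h_s$ is a height function.

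If $s$ is uniform on $[0,2)$, so is $\ell(x)+s-h_s(x,i)$. Therefore
$$\mathbb E_s[h_s(x,i)-s]=\ell(x)-1,\qquad\mathbb E_s\big[e^{-\varepsilon s}e^{\varepsilon h_s(x,i)}\big]=\kappa\,u(x),$$
where $\kappa>0$ depends only on $\varepsilon$. The left side of (3) is convex and positively homogeneous in $u$, and the right side is linear. Both reductions now follow from Jensen's inequality. ∎

### 3.2 A Crossing Inequality

For a height function $h$, let $c_l=\mathbb P(h(S_0)=l,\ h(S_1)=l+1)$. A crossing probability is a nonlinear function of the edge weights. The next lemma bounds it by a linear function of the $c_l$ that is exact for biased random walk.

**Lemma 3.4.** *Fix any $p\in(0,1)$, $q=1-p$, and integers $k\ge1$ and $r\equiv k\pmod 2$. There are real numbers $(w_l)_{l\in\mathbb Z}$, finitely many nonzero, such that every reversible chain with a height function satisfies*
$$\mathbb P\big(h(S_0)\in\{0,2,4,\dots\},\ h(S_k)\le-r\big)\le\sum_lw_lc_l.\tag{4}$$
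*Moreover,*
$$p\sum_lw_l(p/q)^l=\sum_{z\in\{0,2,4,\dots\}}(p/q)^z\,\mathbb P(Z_k\ge z+r).\tag{5}$$

We use the classical description of a binomial tail as a race between two Poisson processes. Giving one process a head start interpolates these tails continuously. We describe a general chain by the head starts that reproduce its probabilities, and show that on each edge it is best to have no head start.

*Proof.* **Step 1: two families of distribution functions.** Let $\sigma_1<\sigma_2<\cdots$ and $\tau_1<\tau_2<\cdots$ be the arrival times of independent Poisson processes with rates $p$ and $q$. Set $\sigma_i=\tau_i=0$ for $i\le0$.

A *site* is a pair of integers $(t,z)$ with $0\le t\le k$ and $z\equiv t\pmod2$. Attach to it the integers
$$i=\frac{t-z}2,\qquad j=t+1-i,\qquad j'=\frac{k-t+z+r}2,\qquad i'=k-t+1-j',$$
and the functions
$$A_{t,z}(\xi)=\mathbb P(\sigma_i-\tau_j\le\xi),\qquad B_{t,z}(\xi)=\mathbb P(\tau_{j'}-\sigma_{i'}\le\xi).$$
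Both are absolutely continuous, because $i+j\ge1$ and $i'+j'\ge1$. Call the site *active* if $i,j,i',j'\ge1$. At an active site, $A_{t,z}$ is an increasing bijection from $[-\infty,\infty]$ to $[0,1]$. No site with $t=0$ or $t=k$ is active.

Suppose a random variable has a continuous distribution function $F$. Adding an independent exponential of rate $\theta$ gives a distribution function $G$ with $F-G=G'/\theta$. Subtracting it instead gives $F-G=-G'/\theta$.

Passing from an active site to $(t-1,z+1)$, $(t-1,z-1)$, $(t+1,z+1)$ or $(t+1,z-1)$ lowers $i$, $j$, $i'$ or $j'$, respectively, by one. The other index of the same pair is unchanged. Writing $A=A_{t,z}$ and $B=B_{t,z}$, we obtain
$$\begin{aligned}A_{t-1,z+1}-A&=A'/p,&\qquad B_{t+1,z+1}-B&=-B'/p,\\A_{t-1,z-1}-A&=-A'/q,&B_{t+1,z-1}-B&=B'/q.\end{aligned}$$
Consequently, at every active site and for both choices $z'=z\pm1$,
$$A_{t-1,z'}\,B'+B_{t+1,z'}\,A'=(AB)'.\tag{6}$$

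**Step 2: the crossing probability as a sum over edges.** Let $a_0=\mathbf 1\{h\in\{0,2,\dots\}\}$ and $a_t=K^ta_0$. Functions on $V$ indexed by $t$ are taken to vanish unless $h(x)\equiv t\pmod 2$. For $x$ of this parity, define $\xi_t(x)\in[-\infty,\infty]$ by
$$A_{t,h(x)}(\xi_t(x))=a_t(x)$$
if $(t,h(x))$ is active, and put $\xi_t(x)=0$ otherwise. Set
$$\tilde a_t(x)=A_{t,h(x)}(\xi_t(x)),\qquad b_t(x)=B_{t,h(x)}(\xi_t(x)).$$

Inactive sites have the following properties.

- If $i\le0$, then $h(x)\ge t$ and $a_t(x)=\tilde a_t(x)=1$. If $j\le0$, then $h(x)\le-t-2$ and $a_t(x)=\tilde a_t(x)=0$. In particular, $\tilde a_0=a_0$.
- If $j'\le0$, then $b_t(x)=1$. If $i'\le0$, then $b_t(x)=0$. In particular, $b_k=\mathbf 1\{h\le-r,\ h\equiv k \pmod 2\}$. For $t<k$, either condition persists at both successor sites, so $Kb_{t+1}(x)=b_t(x)$.

At active sites $\tilde a_t=a_t$ by definition. Hence, everywhere on $V$,
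$$(\tilde a_t-a_t)(Kb_{t+1}-b_t)=0\qquad(1\le t<k).\tag{7}$$

With the inner product of $L^2(\rho)$, define
$$\mathcal L(g)=\sum_{t=1}^k\langle Kg_{t-1},b_t\rangle-\sum_{t=1}^{k-1}\langle g_t,b_t\rangle.$$
Since $K$ is self-adjoint, $\mathcal L(a)=\langle a_k,b_k\rangle=\langle a_0,K^kb_k\rangle$. This is the probability in (4). By (7),
$$\mathcal L(\tilde a)-\mathcal L(a)=\sum_{t=1}^{k-1}\langle\tilde a_t-a_t,\ Kb_{t+1}-b_t\rangle=0.$$

Consider an edge $(x,y)$ with $h(x)$ even. Let $x_t=x$ for even $t$ and $x_t=y$ for odd $t$. Abbreviate $A_t=A_{t,h(x_t)}$, $B_t=B_{t,h(x_t)}$ and $\xi_t=\xi_t(x_t)$. Expanding $\mathcal L(\tilde a)$ with $\rho(x)=\sum_yc(x,y)$ shows that the probability in (4) equals
$$\sum_{(x,y):\ h(x)\text{ even}}c(x,y)\,J(x,y),$$
where
$$J(x,y)=\sum_{t=1}^kA_{t-1}(\xi_{t-1})B_t(\xi_t)-\sum_{t=1}^{k-1}A_t(\xi_t)B_t(\xi_t).\tag{8}$$

**Step 3: a bound for each edge.** If $\{h(x),h(y)\}=\{l,l+1\}$, let $w_l$ be the value of (8) with every $\xi_t$ replaced by $0$. It depends only on $l,k,r,p$. All $A_t(0)$ vanish for very negative $l$, and all $B_t(0)$ vanish for very positive $l$. So only finitely many $w_l$ are nonzero.

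Absolutely continuous distribution functions $F,G$ satisfy Young's inequality
$$F(\xi)G(\eta)\le F(0)G(0)+\int_0^\xi GF'+\int_0^\eta FG'\qquad(\xi,\eta\in[-\infty,\infty]).$$
Indeed, the right side minus the left side is $\int_\xi^\eta(F(s)-F(\xi))G'(s)\,ds$, which is nonnegative for either order of $\xi$ and $\eta$.

Apply this to each term of the first sum in (8). Since $\xi_0=\xi_k=0$,
$$J(x,y)\le w_l+\sum_{t=1}^{k-1}\int_0^{\xi_t}\big[A_{t-1}B_t'+B_{t+1}A_t'-(A_tB_t)'\big].$$
Every integral vanishes. At an inactive site, $\xi_t=0$. At an active site, the integrand is zero by (6), because $x_{t-1}=x_{t+1}$. Thus $J(x,y)\le w_l$, and summing over edges proves (4).

**Step 4: the equality case.** Take the walk on $\mathbb Z$ that steps up with probability $p$ and down with probability $q$. Give it the height function $h(z)=z$ and the reversible measure $\rho(z)=(p/q)^z$, so that $c_l=p(p/q)^l$.

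Step 2 applies to this infinite measure. All its sums are finite, because $a_t,\tilde a_t$ vanish far below and $b_t$ vanishes far above.

Here $a_t(z)$ is the probability of at least $i$ up-steps among $t$ steps. Equivalently, the $i$th up-step precedes the $j$th down-step. Merging the two Poisson processes shows that $a_t(z)=A_{t,z}(0)$. Hence all $\xi_t$ vanish and $J=w_l$ on every edge. The identity $\sum_lw_lc_l=\langle a_0,K^kb_k\rangle$ is then (5). ∎

### 3.3 Proofs of the Comparison Theorems

*Proof of Theorem 3.1.* By Lemma 3.3, take $u=e^{\varepsilon h}$. Both sides of (3) are affine in $\gamma$ between consecutive points $e^{\varepsilon d}$ with $d\equiv k\pmod2$. It suffices to prove (3) at all such points.

Put $r=d+2$ and
$$E_m=\{h(S_0)-m\in\{0,2,\dots\},\ h(S_k)-m\le-r\}.$$
Summing a geometric series gives
$$\big(u(S_0)-e^{\varepsilon d}u(S_k)\big)_+=(1-e^{-2\varepsilon})\sum_{m\in\mathbb Z}e^{\varepsilon m}\mathbf 1_{E_m}.$$
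Apply (4) to each height function $h-m$, with $p/q=e^{-\varepsilon}$. The expectation of the last display is at most
$$(1-e^{-2\varepsilon})\sum_{m,l}e^{\varepsilon m}w_lc_{l+m}=(1-e^{-2\varepsilon})\Big(\sum_lw_le^{-\varepsilon l}\Big)\Big(\sum_lc_le^{\varepsilon l}\Big).$$
Since $\mathbb P(h(S_0)=l)=c_l+c_{l-1}$, the last factor equals $p\,\mathbb E\,u(S_0)$. By (5), the bound is $\mathbb E\,u(S_0)$ times
$$(1-e^{-2\varepsilon})\sum_{z\in\{0,2,\dots\}}e^{-\varepsilon z}\,\mathbb P(Z_k\ge z+d+2)=\mathbb E\big(1-e^{-\varepsilon(Z_k-d)}\big)_+=\Delta_k(e^{\varepsilon d}).\qquad∎$$

*Proof of Theorem 3.2.* Take $\ell=h$ and put $D=h(S_0)-h(S_k)$. For $d\equiv k\pmod2$, we have $(D-d)_+=2\sum_m\mathbf 1_{E_m}$. Apply Lemma 3.4 with $p=1/2$. Since $\sum_lc_l=1/2$,
$$\mathbb E(D-d)_+\le\sum_lw_l=2\sum_{z\in\{0,2,\dots\}}\mathbb P(Y_k\ge z+d+2)=\mathbb E(Y_k-d)_+.$$
Both $D$ and $Y_k$ have mean zero and take values in $\{-k,-k+2,\dots,k\}$. On this set, every convex function is an affine function plus a nonnegative combination of the functions $(\cdot-d)_+$. ∎

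## 4 Beyond Pure Differential Privacy

Section 4.1 identifies the guarantees for which the exact law holds. Section 4.2 gives a substitute for the others. The proofs are in Appendix A.

### 4.1 Which Guarantees Obey the Law?

**Theorem 4.1.** *For a symmetric trade-off function $f$, the following are equivalent.*

*(a) $W_k(M)\ge f^{\otimes k}$ for all $f$-DP mechanisms, all reversible walks and all $k$.*

*(b) $f=f_{\varepsilon,0}$ for some $\varepsilon\ge0$, or $f=f_{0,\delta}$ for some $\delta\in[0,1]$.*

In particular, GDP describes the limit in Corollary 2.4 but does not itself obey the law. A GDP mechanism can have rare outputs that are unusually revealing about everyone at once. The tensor product treats those events as independent across individuals.

### 4.2 Approximate and Gaussian Differential Privacy

The comparison theorem is applied to one output at a time, so we may modify the chain separately for each output. This gives a robust version of Theorem 2.3.

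**Theorem 4.2.** *Suppose that for all neighbors $x,y$, the log-likelihood ratio of $M(x)$ to $M(y)$ exceeds $\varepsilon$ in absolute value with $M(x)$-probability at most $\eta$. Then for every reversible walk and all $\gamma,\Gamma\ge1$,*
$$H_\gamma(W_k(M))\le\Delta_k(\gamma)+k\big(\Delta_k(\Gamma)+\Gamma\eta\big).$$

An $(\varepsilon_0,\delta_0)$-DP mechanism meets the hypothesis for any $\varepsilon>\varepsilon_0$, with $\eta=2\delta_0/(1-e^{\varepsilon_0-\varepsilon})$. If $\varepsilon=\mu/\sqrt k$ and $\eta=o(k^{-2})$, then the choice $\Gamma=k$ makes the extra term tend to zero by (1). The limiting Gaussian guarantee therefore persists.

**Corollary 4.3.** *Let $\sigma=\mu\sqrt k>0$.*

*(a) If $M$ is $\mu$-GDP and $\sigma\le1/7$, then for every reversible walk and every $\delta\in(0,1)$,*
$$W_k(M)\ge f_{\varepsilon',\delta},\qquad\varepsilon'=7\sigma\log(3k/\delta).$$

*(b) There are an absolute constant $c_0>0$ and $\delta_0=\delta_0(\sigma)>0$ with the following property. Whenever $e^{-k}\le\delta\le\delta_0$, some $\mu$-GDP mechanism and cube walk violate $W_k(M)\ge f_{\varepsilon',\delta}$ for $\varepsilon'=c_0\sigma\log(1/\delta)$.*

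For $\sigma\le 1/7$, the two bounds match up to a constant factor when $e^{-k}\le\delta\le\min\{\delta_0,1/k\}$.

## 5 Application: Imputing a Prescribed Group

One interpretation of privacy compares the actual release with a release in which a record is replaced by a draw from its conditional law given the others [KAA+22]. We now carry out this replacement for each member of a fixed group.

Let $\rho$ be any prior on $\mathcal X^n$, with $\mathcal X$ finite, and fix individuals $i_1,\dots,i_k$. Draw $S_0\sim\rho$. Obtain $S_t$ from $S_{t-1}$ by redrawing record $i_t$ from its conditional law given all other current records. Define $W_k(M)$ as before.

The kernel now depends on time, so Theorem 2.3 does not apply. Instead, we use a testing version of the forward–backward idea of [LZ88].

**Theorem 5.1.** *If $M$ is $\varepsilon$-DP, then $W_k(M)\ge G_{\varepsilon\sqrt{\pi k/2}}$ for every prior and every $i_1,\dots,i_k$.*

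*Proof.* Let $P$ and $Q$ be the two hypotheses in Definition 2.2, and let $K_t$ be the kernel of step $t$. Let $K_t^\omega$ be the same update performed under the posterior, which is proportional to $\rho u_\omega$. Define a third law on paths and outputs by the density
$$R=\rho(s_0)u_\omega(s_0)\prod_{t=1}^kK_t^\omega(s_{t-1},s_t)=\rho(s_k)u_\omega(s_k)\prod_{t=1}^kK_t^\omega(s_t,s_{t-1}).$$
The equality holds because each $K_t^\omega$ is reversible for the posterior.

We have $K_t^\omega(s,\cdot)\propto u_\omega(\cdot)K_t(s,\cdot)$, and the datasets in the support are mutual neighbors. So the log-odds of rejection of any test differ by at most $\varepsilon$ under these two laws. This is the bounded-range property of [DR19].

Let $\Phi$ be the standard normal distribution function. Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Hence
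$$\frac d{dz}\log\frac{\Phi(z)}{\Phi(-z)}=\frac{\Phi'(z)}{\Phi(z)\Phi(-z)}\ge\sqrt{8/\pi}.$$
It follows that $\Phi^{-1}$ of the rejection probability changes by at most $\varepsilon\sqrt{\pi/8}$. Thus the trade-off function between $K_t(s,\cdot)$ and $K_t^\omega(s,\cdot)$, in either order, is at least $G_{\varepsilon\sqrt{\pi/8}}$.

The pair $(S_0,\omega)$ has the same law under $P$ and $R$. Reveal the path forward from this pair. Adaptive composition [DRS19, Corollary 3.3] gives $T(P,R)\ge G_\mu$ with $\mu=\varepsilon\sqrt{\pi k/8}$.

Likewise, $(S_k,\omega)$ has the same law under $R$ and $Q$. Revealing the path backward gives $T(R,Q)\ge G_\mu$. The triangle inequality underlying group privacy [DRS19, Lemma A.5] now yields $T(P,Q)\ge G_{2\mu}$. ∎

## 6 Discussion

For pure DP, the tensor product is the exact group privacy guarantee along reversible walks. A mechanism can expose some groups at the linear rate, but Corollary 2.4 shows that such groups are rare under every reversible walk.

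These guarantees average over the walk, and they do not improve the worst-case bound. They also differ from Pufferfish guarantees for correlated data [SWC17], where changing one secret may change many records simultaneously.

Two questions remain. We do not know the exact trade-off function for the prescribed groups of Section 5, and we do not claim that the constant $\sqrt{\pi/2}$ is optimal. For general $f$, the best guarantee valid along all reversible walks defines a third operation on trade-off functions. Theorem 4.1 says when it equals the tensor power, and Corollary 4.3 estimates it for GDP. An exact formula for GDP is open.

## Appendix A. Omitted Proofs in Section 4

We use a standard representation of symmetric binary experiments; see, for example, [CPC, Section 3]. Every symmetric $f$ is the trade-off function of the following mechanism on one bit. Draw a *level* $L\in[0,\infty]$ from a law $\nu$, and release $L$ together with randomized response at parameter $L$. The level is the absolute log-likelihood ratio. If $\nu$ has at most one finite support point, then $f=f_{\varepsilon,\delta}$ with $\delta=\nu(\{\infty\})$.

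### A.1 Proof of Theorem 4.1

**(b) implies (a).** Theorem 2.3 covers $f_{\varepsilon,0}$. Suppose $M$ is $(0,\delta)$-DP, and put $U_{\omega,s}=\{x:u_\omega(x)>s\}$. By (2),
$$1-H_1(W_k(M))=\int\!\!\int_0^\infty\mathbb P(S_0,S_k\in U_{\omega,s})\,ds\,d\lambda(\omega).$$

The Blakley–Roy inequality [BR65] states that $v^\top B^kv\ge(v^\top Bv)^k$ for a symmetric matrix $B$ and a unit vector $v$, both with nonnegative entries. Applying it to $B(x,y)=c(x,y)/\sqrt{\rho(x)\rho(y)}$ gives
$$\mathbb P(S_k\in U\mid S_0\in U)\ge\mathbb P(S_1\in U\mid S_0\in U)^k$$
for every nonempty $U$. The measure $\rho(U_{\omega,s})\,ds\,d\lambda$ has total mass one, so Jensen's inequality yields
$$1-H_1(W_k(M))\ge\big(1-H_1(W_1(M))\big)^k\ge(1-\delta)^k.$$
This says that $W_k(M)\ge f_{0,1-(1-\delta)^k}=f_{0,\delta}^{\otimes k}$.

**(a) implies (b).** We use the cube walk and consider two cases.

*Case 1: $\nu$ has two finite support points $a<b$.* Let $\nu_a$ and $\nu_b$ be $\nu$ conditioned to lie within $(b-a)/8$ of $a$ and $b$. For small $\theta>0$, both $\nu_\pm=\nu\pm\theta(\nu_b-\nu_a)$ are probability measures.

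Let $M$ choose a fair sign and then draw $L_1,\dots,L_n$ independently from the corresponding $\nu_\pm$. It releases these levels and, for each $i$, randomized response on bit $i$ at parameter $L_i$. Each $L_i$ has marginal law $\nu$, so $M$ is $f$-DP.

Put $\log\gamma=(a+3b)/2$ and define the symmetric bilinear form
$$\mathcal B(\nu',\nu'')=\iint H_\gamma(f_{s,0}\otimes f_{t,0})\,d\nu'(s)\,d\nu''(t),$$
where $f_{\infty,0}=0$. The integrand is positive exactly when $s+t>\log\gamma$. Hence $\mathcal B(\nu_a,\nu_a)=\mathcal B(\nu_a,\nu_b)=0<\mathcal B(\nu_b,\nu_b)$. As $n\to\infty$,
$$H_\gamma(W_2(M))\to\tfrac12\mathcal B(\nu_+,\nu_+)+\tfrac12\mathcal B(\nu_-,\nu_-)=H_\gamma(f^{\otimes2})+\theta^2\mathcal B(\nu_b,\nu_b).$$
This contradicts (a).

*Case 2: $f=f_{\varepsilon,\delta}$ with $\varepsilon>0$ and $0<\delta<1$.* For a large integer $m$, put $\delta_1=e^{-\varepsilon m}<\delta$, and define $\delta_2$ by $(1-\delta_1)(1-\delta_2)=1-\delta$.

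Let $M$ release $\sum_ix_i+N$, where $\mathbb P(N=z)\propto e^{-\varepsilon|z|}$ on the integers $|z|\le m$. Let it also reveal each indexed bit independently with probability $\delta_2$. By composition, $M$ is private with trade-off function $f_{\varepsilon,\delta_1}\otimes f_{0,\delta_2}=f$.

An output is possible under both endpoints only if their counts differ by at most $2m$ and no differing bit is revealed. Therefore
$$\limsup_{n\to\infty}W_k(M)(0)\le(1-\delta_2)^k\,\mathbb P(|Y_k|\le2m),$$
whereas $f^{\otimes k}(0)=(1-\delta_2)^k(1-\delta_1)^k$. Take $k=m^3$. As $m\to\infty$, we have $\mathbb P(|Y_k|\le2m)\to0$ and $(1-\delta_1)^k\to1$. So (a) fails for large $m$ and then large $n$. ∎

### A.2 Proof of Theorem 4.2

Fix $\omega$ and write $u=u_\omega$. Call an edge *bad* if $u(x)>e^\varepsilon u(y)$ or $u(y)>e^\varepsilon u(x)$. Let $\tilde S$ propose moves according to $K$ and stay in place whenever the proposed edge is bad. This is a reversible chain with the same law $\rho$, and $u$ satisfies the hypothesis of Theorem 3.1 for it.

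Couple $S$ and $\tilde S$ to agree until the first rejected proposal. Let $I_t$ indicate that the proposal from $\tilde S_t$ is rejected. Then
$$\big(u(S_0)-\gamma u(S_k)\big)_+\le\big(u(\tilde S_0)-\gamma u(\tilde S_k)\big)_++\sum_{t=0}^{k-1}u(\tilde S_0)I_t,$$
and
$$u(\tilde S_0)I_t\le\big(u(\tilde S_0)-\Gamma u(\tilde S_t)\big)_++\Gamma u(\tilde S_t)I_t.$$

Take expectations and integrate over $\omega$. Theorem 3.1 bounds the positive parts by $\Delta_k(\gamma)$ and $\Delta_t(\Gamma)$, and $\Delta_t(\Gamma)\le\Delta_k(\Gamma)$ by post-processing. Finally, stationarity gives
$$\int\mathbb E[u_\omega(\tilde S_t)I_t]\,d\lambda=\sum_{x,y}c(x,y)\,\mathbb P_{\omega\sim M(x)}\big((x,y)\text{ is bad}\big)\le\eta.\qquad∎$$

### A.3 Proof of Corollary 4.3

**(a)** Put $\Lambda=\log(3k/\delta)\ge1$ and $\varepsilon=4\mu\sqrt\Lambda$. For the output laws $P,Q$ of two neighbors, let $E=\{dP>e^\varepsilon dQ\}$. GDP makes $P$ and $Q$ mutually absolutely continuous, so $P(E)<1$.

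If $P(E)=\Phi(-s)>0$, then GDP gives $Q(E)\ge\Phi(-s-\mu)$. The normal hazard rate satisfies $\Phi'(z)/\Phi(-z)\le1+z_+$, so
$$\varepsilon\le\log\frac{\Phi(-s)}{\Phi(-s-\mu)}\le\mu\big(1+(s+\mu)_+\big).$$
Since $\mu\le1$, this forces $s\ge2\sqrt\Lambda$, and hence $P(E)\le\frac12e^{-2\Lambda}$. The event $E'=\{dQ>e^\varepsilon dP\}$ similarly satisfies $P(E')\le Q(E')\le\frac12e^{-2\Lambda}$. Theorem 4.2 therefore applies with $\eta=e^{-2\Lambda}$.

Choose $\gamma=\Gamma=e^{7\sigma\Lambda}\le e^\Lambda$. Because $\sigma\le1/7$,
$$k\varepsilon^2/2+\varepsilon\sqrt{2k\Lambda}=(8\sigma+4\sqrt2)\,\sigma\Lambda\le7\sigma\Lambda.$$
By (1) and Theorem 4.2, $H_\gamma(W_k(M))\le(2k+1)e^{-\Lambda}\le\delta$.

**(b)** The level of $G_\mu$ is $L=|\mu^2/2+\mu N|$ with $N$ standard normal. Let $M$ draw and release one such level, and use it for randomized response on every bit. This mechanism is $\mu$-GDP.

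When the cube walk flips $k$ distinct bits, the privacy loss is $L$ times a sum of $k$ signs. Given $L$, this sum stochastically dominates $Y_k$. Standard Gaussian and binomial lower tail bounds give an absolute constant $C\ge1$ such that, for $1\le t\le\sqrt k$,
$$\mathbb P(\text{loss}\ge\sigma t^2)\ge\Phi(-t)\,\mathbb P(Y_k\ge t\sqrt k)\ge e^{-Ct^2}.$$

Take $t^2=\log(1/\delta)/(2C)$, which lies in $[1,k]$ when $e^{-k}\le\delta\le e^{-2C}$. Take $n\ge k^2$, so that the flipped bits are distinct with probability at least $1/2$. At $\log\gamma=\sigma t^2/2$,
$$H_\gamma(W_k(M))\ge\tfrac12(1-e^{-\sigma/2})\sqrt\delta.$$
This exceeds $\delta$ once $\delta\le\delta_0(\sigma)$, which proves the claim with $c_0=1/(4C)$. ∎
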